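# The Exact Minimax Risk of Sparse AUC Maximization under Class Imbalance

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine the best AUC that can be guaranteed from $n_+$ positive and $n_-\ge n_+$ negative examples in $\mathbb R^d$, given only that some $k$-sparse linear scorer has AUC at least $1-\nu$. In high dimensions the answer is $1-\tau/(2n_+)$, where $\tau$ solves one scalar equation: the lower-tail exponent of the Mann–Whitney statistic with sample sizes $(\tau,n_-)$, evaluated at $\nu n_+n_-$, equals $k\log(ed/k)$. The formula gives the excess risk with its exact leading constant, from separable to very noisy data and from balanced to severely imbalanced samples. It shows precisely what majority examples are worth. We also show that hard thresholding, like every other method that outputs a linear scorer, is strictly suboptimal. The main tool is a sharp isoperimetric inequality for the Johnson graph relative to a family of rankings.

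## I. Introduction

The area under the ROC curve (AUC) is the standard criterion for learning from imbalanced data, and many algorithms have been designed to maximize it [1]. For high-dimensional data one usually assumes that a good scorer uses only $k$ of the $d$ features. Yang, Zhou, Lei and Ying [2] gave a stochastic hard thresholding algorithm for this setting and asked how the imbalance ratio affects what can be learned. Their analysis concerns one algorithm, the square surrogate and Gaussian data.

For the true AUC, Agarwal et al. [3] proved distribution-free bounds in which the class sizes enter through $n_+n_-/(n_++n_-)$. Clémençon, Lugosi and Vayatis [4] obtained fast rates under noise conditions. Aghbalou, Portier and Sabourin [5] bounded the balanced classification risk in terms of the minority sample size, and Ma, Lyu and Zhang [6] gave lower bounds on AUC regret in a local parametric family. For ordinary classification, the minimax risk at every noise level was recently found up to constants [7].

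However, these results do not say what the best achievable AUC is. The effective sample size of [3] lies between $n_+/2$ and $n_+$ for every $n_-\ge n_+$. A bound of this kind, with a loose constant, cannot tell whether the majority class helps at all.

In this paper, we compute the minimax risk exactly to first order. Write $K=k\log(ed/k)$. Our contributions are as follows.

- We prove the formula in the abstract (Theorem 2). For separable data the risk is $\min\{\tau/n_+,1\}/2$, where $\log\binom{n_-+\tau}{\tau}\approx\log\binom dk$. When $\nu n_+\gg K$, the excess risk is
$$(1+o(1))\sqrt{\frac K3\Big(\frac{\nu}{n_+}+\frac{2\nu^2}{n_-}\Big)}.$$
We know of no earlier exact distribution-free minimax constant for AUC maximization, even for $k=1$, which covers the aggregation of $d$ arbitrary scorers.

- We prove a finite-sample upper bound (Theorem 1). It rests on a new orientation theorem for the Johnson graph, valid for any finite family of rankings (Proposition 1).

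- We show that linear outputs, sparse or dense, lose a factor of at least $\sqrt{3/2}$ in the noisy regime above and an unbounded factor on separable data (Proposition 2).

The results are statistical. The algorithm that attains the formula takes exponential time and uses the value of $\nu$.

**Outline of the paper.** Section II formulates the problem and presents the algorithm. Section III states the risk bounds and discusses the imbalance ratio. All proofs are in the Supplementary Material.

## II. Problem Formulation and Proposed Algorithm

### A. Preliminaries

Logarithms are natural, $h$ is the binary entropy, and $c,C$ are positive absolute constants that may change between lines. We write $a\sim b$ for $a/b\to1$.

The sample consists of $n_+$ independent draws from a law $P_+$ and $n_-\ge n_+$ independent draws from a law $P_-$ on $\mathbb R^d$. Let $n=n_++n_-$, and let $r=n_+/n$ be the imbalance ratio. Every example carries an independent uniform tag in $[0,1]$, on which a learned scorer may depend. The tags make all examples distinct. Our lower bounds apply to such randomized scorers as well.

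**Definition of AUC.** For independent $X$ from $P_+$ and $X'$ from $P_-$, the risk of a scorer $f$ is
$$R(f)=1-\mathrm{AUC}(f)=\mathbb P\big(f(X)<f(X')\big)+\tfrac12\mathbb P\big(f(X)=f(X')\big).$$
We write $R(w)$ for the risk of $x\mapsto w^\top x$.

**Objective and Challenges.** For $0\le\nu<1/2$, let $\mathcal P$ be the set of all pairs $(P_+,P_-)$ for which some $w$ with $\|w\|_0\le k$ has $R(w)\le\nu$. We want to compute
$$\mathcal R=\inf_{\hat f}\ \sup_{(P_+,P_-)\in\mathcal P}\mathbb E\,R(\hat f),$$
where the infimum is over all learning algorithms. By Proposition 2, no analysis of empirical risk minimization over sparse vectors can reach $\mathcal R$. We need both a different algorithm and the least favorable distribution.

The answer is expressed through $g(x)=\log\frac{x}{1-e^{-x}}$ and
$$\Psi_\theta(u,v)=\int_0^u\big[g(\theta(x+v))-g(\theta x)\big]\,dx,\qquad \theta>0.\tag{1}$$
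Its limit as $\theta\to\infty$ is $\Psi_\infty(u,v)=\varphi(u,v):=(u+v)\,h\big(\tfrac u{u+v}\big)$.

To interpret (1), order $u$ positives and $v$ negatives uniformly at random. The number $U$ of misranked pairs is the Mann–Whitney statistic [8], and
$$-\log\mathbb Ee^{-\theta U}=\sum_{i=1}^u\big[g(\theta(i+v))-g(\theta i)\big].$$
Thus $\Psi_\theta$ is the integral form of this sum.

### B. Reformulation as a Graph Orientation

Consider all labelings $y$ of a finite set with $u$ positives and $v$ negatives. The *Johnson graph* joins two labelings if they differ by exchanging one positive with one negative.

If the labels of such a pair are hidden, the two possible completions form an edge. An orientation of the graph therefore ranks the pair: we believe the head of the edge. The number of pairs misranked under the true labeling $y$ is the out-degree of $y$.

For a ranking (linear order) $\sigma$, let $\mathrm{inv}_\sigma(y)$ count the pairs in which a negative is ranked above a positive.

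**Proposition 1.** *Let $u,v\le B$, let $\mathcal O$ be a set of $M$ rankings, and put $\mathrm{inv}(y)=\min_{\sigma\in\mathcal O}\mathrm{inv}_\sigma(y)$. For $\theta>0$ and $0<\delta<1$, define*
$$\chi(t)=\Big(1-\frac5{\sqrt{\delta t}}\Big)\Psi_\theta(t,B),\qquad t\ge25/\delta,$$
*which increases from $0$ to $\infty$. The Johnson graph has an orientation in which every $y$ has out-degree at most $Bt(y)/2+1$, where*
$$\chi(t(y))=\frac{\log M}{1-\delta}+\theta\,\mathrm{inv}(y).\tag{2}$$

Prediction by orienting the Boolean cube is due to Haussler, Littlestone and Warmuth [9]. Out-degree bounds that depend on the error of the best hypothesis go back to Long [10] and were made optimal up to constants in [7].

For labelings with $\mathrm{inv}(y)=0$, Proposition 1 bounds the number of edges spanned by a family of given size, which is the Kleitman–West problem. For that problem, Rashtchian and Raynaud [11] gave a bound that is sharp within a factor $2+o(1)$, and Zeng [12] found the asymptotics for fixed $u$. Here we need the sharp constant for growing $u$ and every value of $\mathrm{inv}(y)$.

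### C. The ORI-AUC Algorithm

A vector $w$ ranks a finite set $V$ of tagged points by $w^\top x$, with ties broken by the tags. Lemma 4 gives a small set $\mathcal O(V)$ of rankings such that the ranking of any $k$-sparse $w$ differs from one of them on at most $k^2$ pairs. We choose $\mathcal O(V)$ and the orientation of Proposition 1 by a fixed rule that sees only the unlabeled set $V$.

> **Algorithm 1: ORI-AUC**
>
> **Input:** integers $L<B\le n_-$ with $B\ge n_+$, and parameters $\theta,\delta$.
>
> 1. Form a reference set of $n_+-1$ positives and $B-L-1$ negatives. Keep $L$ further negatives as pivots.
> 2. For two new points $z,z'$, let $V$ be the reference set together with $z,z'$. Labeling exactly one of $z,z'$ positive gives two adjacent labelings of $V$. Write $z\succ z'$ if their edge points to the labeling in which $z$ is positive.
> 3. Insert the pivots one at a time into a binary search tree, using $\succ$ for comparisons.
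>
> **Output:** the scorer $\hat f$ that maps a point to the position of the empty leaf it reaches, with the preferred side scoring higher.

The relation $\succ$ need not be transitive. Step 3 converts it into a scorer, following the QuickSort reduction of Ailon and Mohri [13].

## III. Risk Analysis

From now on,
$$K=k\log(ed/k),\qquad s=2\nu n_+,\qquad \psi_{\lambda,B}(t)=\Psi_{\lambda/B}(t,B).$$
Asymptotic statements refer to any sequence of parameters $(n_+,n_-,k,d,\nu)$ satisfying the following condition, where $n_+/0=\infty$.

**Assumption 1.** *We have $k\le n_+\le n_-$ and*
$$\log\frac{e\min\{n_-,\,n_+/\nu\}}{k}=o\Big(\log\frac{ed}{k}\Big).$$

This covers the usual scaling $n_+,n_-\asymp k\log(d/k)$ with $d/k\to\infty$. More generally, it covers all class sizes between $k$ and $k(d/k)^{o(1)}$. If $n_+$ is in this range and $\nu\ge(d/k)^{-o(1)}$, then $n_-$ may be arbitrarily large.

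### A. General Risk Bound

**Theorem 1.** *There is an absolute constant $C_0$ with the following property. Let $k\le n_+\le B\le n_-$, $0<\lambda\le B/k$, $0<\delta\le1/2$ and $100/\delta\le t\le n_+$. Suppose that*
$$\Big(1-\frac5{\sqrt{\delta t}}\Big)\psi_{\lambda,B}(t)\ \ge\ \frac{K+C_0k\log(eB/k)}{1-\delta}+\frac{\lambda s}2.\tag{3}$$
*Then ORI-AUC with $\theta=\lambda/B$ and $L=\lceil B/\sqrt t\rceil$ satisfies, for every $(P_+,P_-)\in\mathcal P$,*
$$2n_+\,\mathbb ER(\hat f)\le t+C\sqrt t+C\max\{1,\lambda\}\min\{s,\sqrt s\}.\tag{4}$$

### B. The Exact Minimax Risk

Define
$$J(t)=\sup_{\theta>0}\big\{\Psi_\theta(t,n_-)-\theta\nu n_+n_-\big\},\qquad \tau=\max\{t\in[s,n_+]:J(t)\le K\}.\tag{5}$$
The function $J$ is continuous and nondecreasing, with $J(s)=0$. It is the Chernoff exponent of the event that a random ordering of $t$ positives and $n_-$ negatives has at most $\nu n_+n_-$ misranked pairs.

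**Theorem 2.** *Under Assumption 1,*
$$\mathcal R-\nu\ \sim\ \frac{\tau}{2n_+}-\nu .$$

In the least favorable distribution, about $\tau$ of the positives are hard and the others are ranked correctly for free. The best sparse scorer has a real advantage on the hard positives. That advantage falls just short of significance in a Mann–Whitney test with a Bonferroni correction over the $\binom dk$ supports. Theorem 1 shows that no distribution is harder, to first order.

**Corollary 1.** *Let Assumption 1 hold.*

*(i) If $\nu=0$, then $\mathcal R\sim\tau/(2n_+)$, where $\varphi(\tau,n_-)=\min\{K,\,nh(r)\}$. In particular, $\mathcal R\to1/2$ if and only if $\limsup nh(r)/K\le1$. If also $K=o(n_-)$, then*
$$\mathcal R\sim\min\Big\{\frac12,\ \frac{K}{2n_+\log(n_-/K)}\Big\}.$$

*(ii) If $K=o(\nu n_+)$ and $\nu$ is bounded away from $1/2$, then*
$$\mathcal R-\nu\sim\sqrt{\frac K3\Big(\frac\nu{n_+}+\frac{2\nu^2}{n_-}\Big)}.$$

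**Imbalance ratio on separable data.** Whether one can beat random guessing is decided by the label entropy $nh(r)$ rather than by the minority count. When $K=o(n_+)$, undersampling to a balanced sample multiplies the risk by $\log(n_-/K)/\log(n_+/K)$, which is unbounded.

**Imbalance ratio on noisy data.** In regime (ii), undersampling multiplies the excess risk by at most $\sqrt{1+2\nu}$. At fixed total size $n$, the excess risk grows as $r$ decreases, in agreement with the observations of [2].

**Linear scorers.** Let $\mathcal R_{\rm lin}$ be the minimax risk over algorithms that output a linear scorer, of any sparsity. This includes hard thresholding and $\ell_1$-regularized methods.

**Proposition 2.** *Let Assumption 1 hold. If $\nu=0$, then*
$$\mathcal R_{\rm lin}\ge(1-o(1))\min\Big\{\frac12,\frac K{2n_+\log2}\Big\}.$$
*In the regime of Corollary 1(ii), $\mathcal R_{\rm lin}-\nu\ge(1-o(1))\sqrt{\nu K/n_+}$.*

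For example, take separable data with $n_+\sim K$. No algorithm with linear output can guarantee an AUC above $1/2+o(1)$. The minimax AUC tends to about $0.73$ when $n_-=n_+$, and to about $0.93$ when $n_-=100n_+$.

## IV. Conclusion

We determined the distribution-free minimax risk of sparse AUC maximization in high dimensions, including its leading constant. A single Mann–Whitney tail equation describes the joint effect of sparsity, noise and imbalance. It remains open whether the formula can be attained without knowing $\nu$, or efficiently under natural restrictions. The exact constant when $d$ is polynomial in $n_+$ and Assumption 1 fails is also open.

## References

[1] T. Yang and Y. Ying, "AUC maximization in the era of big data and AI: A survey," arXiv:2203.15046.

[2] Z. Yang, B. Zhou, Y. Lei and Y. Ying, "Stochastic hard thresholding algorithms for AUC maximization," arXiv:2011.02396.

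[3] S. Agarwal, T. Graepel, R. Herbrich, S. Har-Peled and D. Roth, "Generalization bounds for the area under the ROC curve," *J. Mach. Learn. Res.*, 2005.

[4] S. Clémençon, G. Lugosi and N. Vayatis, "Ranking and empirical minimization of U-statistics," *Ann. Statist.*, 2008.

[5] A. Aghbalou, F. Portier and A. Sabourin, "Sharp error bounds for imbalanced classification: how many examples in the minority class?" arXiv:2310.14826.

[6] Z. Ma, P. Lyu and A. R. Zhang, "When does synthetic data augmentation improve score-based imbalanced classification?" arXiv:2606.26053.

[7] M. E. Mathiasen, J. Qian and N. Zhivotovskiy, "An optimal agnostic PAC algorithm," arXiv:2608.06363.

[8] H. B. Mann and D. R. Whitney, "On a test of whether one of two random variables is stochastically larger than the other," *Ann. Math. Statist.*, 1947.

[9] D. Haussler, N. Littlestone and M. K. Warmuth, "Predicting {0,1}-functions on randomly drawn points," *Inform. and Comput.*, 1994.

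[10] P. M. Long, "The complexity of learning according to two models of a drifting environment," *Mach. Learn.*, 1999.

[11] C. Rashtchian and W. Raynaud, "Edge isoperimetric inequalities for powers of the hypercube," arXiv:1909.10435.

[12] J. Zeng, "Uniform asymptotics for the Kleitman–West problem," arXiv:2611.05162.

[13] N. Ailon and M. Mohri, "An efficient reduction of ranking to classification," *COLT*, 2008.

[14] S. Melczer, G. Panova and R. Pemantle, "Counting partitions inside a rectangle," *SIAM J. Discrete Math.*, 2020.

[15] K. Mahler, "Ein Minimalproblem für konvexe Polygone," *Mathematica (Zutphen)*, 1939.

[16] A. Montanari, "Estimating random variables from random sparse observations," *Eur. Trans. Telecommun.*, 2008.

[17] D. Haussler, "Sphere packing numbers for subsets of the Boolean n-cube with bounded Vapnik–Chervonenkis dimension," *J. Combin. Theory Ser. A*, 1995.

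## V. Supplementary Material

Throughout, $m=n_+$, $N=n_-$ and $\ell=\log(ed/k)$. Assumption 1 implies $\ell\to\infty$.

### A. Proof of Proposition 1

We need three lemmas. The first collects properties of $\Psi$.

**Lemma 1.**

*(a) $\Psi_\theta(u,v)$ is symmetric, is increasing and concave in each argument, and is at most $\theta uv/2$. For $\kappa>0$, $\Psi_{\theta/\kappa}(\kappa u,\kappa v)=\kappa\Psi_\theta(u,v)$.*

*(b) If $u,v\le B$, then $\Psi_\theta(u,v)\ge\Psi_\theta(uv/B,B)$.*

*(c) $0\le\theta\,\partial_\theta\Psi_\theta(u,v)\le\min\{u,2/\theta\}$. Hence $\varphi-2/\theta\le\Psi_\theta\le\varphi$.*

*(d) For $0<t\le2B$ and $\lambda\in(0,\infty]$, the function $\psi=\psi_{\lambda,B}$ satisfies $\psi'(t)\ge c\min\{1,\lambda\}$ and $t\psi'(t)\ge c\,\psi(t)$.*

*(e) For fixed $\delta>0$, $\psi_{\delta\lambda,B}(t)/\psi_{\lambda,B}(t)\to1$ as $\lambda\to\infty$, uniformly over $0<t\le B$.*

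*(f) $0\le t\,g(\lambda)-\psi_{\lambda,B}(t)\le(t^2/B)\min\{\lambda,\lambda^2\}$.*

*Proof.* Since $g(x)=-\log\int_0^1e^{-xz}dz$, we have $g(0)=0$, $0<g'\le1/2$ and $-1/4\le g''<0$. Also $xg'(x)=1-\omega(x)$, where $\omega(x)=x/(e^x-1)$ decreases from $1$ and has integral $\pi^2/6<2$.

(a) This follows from $\Psi_\theta(u,v)=\theta\int_0^u\int_0^vg'(\theta(x+z))\,dz\,dx$.

(b) Let $u\le v$. The quantities $u\partial_u\Psi/(\theta uv)$ and $v\partial_v\Psi/(\theta uv)$ are the averages of $g'(\theta\,\cdot)$ over $[u,u+v]$ and $[v,u+v]$. The first is at least the second. So $\Psi_\theta(u/\kappa,\kappa v)$ is nonincreasing in $\kappa\ge1$, and we take $\kappa=B/v$.

(c) This follows from $\theta\partial_\theta\Psi=\int_0^u[\omega(\theta x)-\omega(\theta(x+v))]\,dx$.

(d) By concavity, $\psi'(t)\ge g(3\lambda)-g(2\lambda)\ge(1-\omega(3\lambda))/3\ge c\min\{1,\lambda\}$. For $t\le B$, $\kappa\le1$ and $\theta=\lambda/B$, parts (a)–(c) give
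$$\psi(\kappa^2t)\le\Psi_\theta(\kappa t,\kappa B)=\kappa\Psi_{\kappa\theta}(t,B)\le\kappa\psi(t).$$
Hence $t\psi'(t)\ge\psi(t)/2$. For $B\le t\le2B$, use the first bound together with $\psi(t)\le\min\{\lambda B,\varphi(2B,B)\}\le2B\min\{1,\lambda\}$. The case $\lambda=\infty$ follows by a limit.

(e) Let $\theta=\lambda/B$ with $\lambda>1$. It suffices to show that $\theta\partial_\theta\Psi/\Psi\to0$ uniformly. If $\theta t\ge\sqrt\lambda$, this ratio is at most $C/\sqrt\lambda$ by (c) and (d). Otherwise $\Psi\ge t\,(g(\lambda)-g(\sqrt\lambda))$, and the ratio is at most $1/(g(\lambda)-g(\sqrt\lambda))$.

(f) With $z=\lambda x/B$,
$$g(\lambda)-g(\lambda+z)+g(z)=\int_0^z[g'(a)-g'(a+\lambda)]\,da\in\big[0,\,z\min\{1,\lambda\}\big].$$
Integrate over $x\in[0,t]$. ∎

A *profile of type $(u,v)$* is a function $p:[0,u+v]\to[0,1]$ with integral $u$. Write $P(x)=\int_0^xp$ and $\mathrm{Ent}(p)=\int h(p)$, and define
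$$\mathrm{Area}(p)=\iint_{x'<x}(1-p(x'))p(x)\,dx'dx=\int xp(x)\,dx-\frac{u^2}2=\int\big(\min\{x,u\}-P(x)\big)dx.$$
Thus Area is affine on profiles of a given type. A labeling listed from the top of a ranking is a $\{0,1\}$-valued profile, and its area is its number of inversions.

The second lemma is the familiar limit-shape calculation for partitions in a rectangle (see [14]). We include the proof.

**Lemma 2.** *Over profiles of type $(u,v)$,*
$$\Psi_\theta(u,v)=\min_p\big\{\varphi(u,v)-\mathrm{Ent}(p)+\theta\,\mathrm{Area}(p)\big\}.$$
*For $u,v>0$ the minimizer is*
$$p_\theta(x)=\frac{ze^{-\theta x}}{1+ze^{-\theta x}},\qquad z=\frac{e^{\theta u}-1}{1-e^{-\theta v}}.$$
*Moreover, $\Psi_\theta$ is concave in $\theta$ and $\partial_\theta\Psi_\theta=\mathrm{Area}(p_\theta)$.*

*Proof.* The case $uv=0$ is trivial. Otherwise, direct integration gives $\int p_\theta=u$. Pointwise,
$$h(p)+p(\log z-\theta x)\le\log(1+ze^{-\theta x}),$$
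with equality at $p=p_\theta(x)$. So the maximum of $\mathrm{Ent}-\theta\,\mathrm{Area}$ is
$$Z=\int_0^{u+v}\log(1+ze^{-\theta x})\,dx-u\log z+\theta u^2/2.$$
This expression is stationary in $z$. Therefore
$$\frac{dZ}{dv}=\log\big(1+ze^{-\theta(u+v)}\big)=\log\frac{1-e^{-\theta(u+v)}}{1-e^{-\theta v}}=\partial_v(\varphi-\Psi_\theta).$$
Both $Z$ and $\varphi-\Psi_\theta$ tend to $0$ as $v\to0$, so they are equal. The last two claims hold because $\Psi_\theta$ is a differentiable minimum of affine functions of $\theta$. ∎

The third lemma is the central inequality. If no fixed ranking does well on a random labeling, then a ranking that does well must carry information about the individual labels. The proof uses Mahler's device of sliding the vertices of a polygon [15].

**Lemma 3.** *Let $y$ be a random $\{0,1\}$-vector with exactly $u\le B$ ones and $v\le B$ zeros. Let $\sigma$ be a random ranking, jointly distributed with $y$. Let $A$ be the least expected number of inversions of a deterministic ranking. Then, with $I$ denoting mutual information,*
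$$\sum_iI(y_i;\sigma)+\theta\,\mathbb E\,\mathrm{inv}_\sigma(y)\ \ge\ \Psi_\theta(2A/B,\,B).$$

*Proof.* **Step 1: two profiles.** Let $p$ list the values $\mathbb Ey_i$ in decreasing order, each on an interval of length one. Since Area is affine, $A=\mathrm{Area}(p)$. Let $q$ list the values $\mathbb E[y_i\mid\sigma=\sigma_0]$, over all pairs $(i,\sigma_0)$, in decreasing order, each on an interval of length $\mathbb P(\sigma=\sigma_0)$. Both profiles have type $(u,v)$, and
$$\sum_iI(y_i;\sigma)=\mathrm{Ent}(p)-\mathrm{Ent}(q).$$

The primitive $Q(x)$ is the largest mass of any selection of total length $x$ from the intervals of $q$. Selecting, for every $\sigma_0$, the first $x$ indices in the order of $p$ shows that $Q\ge P$. Selecting the first $x$ indices in the order $\sigma_0$ shows that $\mathrm{Area}(q)\le\mathbb E\,\mathrm{inv}_\sigma(y)$. It therefore suffices to prove
$$\mathrm{Ent}(p)-\mathrm{Ent}(q)+\theta\,\mathrm{Area}(q)\ge\Psi_\theta(2A/B,B).\tag{6}$$

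**Step 2: sliding.** The functions $P\le Q$ are concave and piecewise linear, with the same endpoints. Call a corner of the graph of $P$ *free* if it lies strictly below $Q$. Move a free corner parallel to the chord joining its two neighbors. This preserves $\mathrm{Area}(p)$.

The positions at which $P$ remains concave, with slopes in $[0,1]$ and with $P\le Q$, form a compact segment. At either end of that segment, the corner lies on $Q$ or a neighboring corner has disappeared. Indeed, by concavity of $Q$, the constraint $P\le Q$ needs checking only at corners. Also, a first slope equal to $1$, or a last slope equal to $0$, forces the corner onto $Q$.

An edge with rise $a$ and run $a+b$ contributes $\varphi(a,b)$ to the entropy, and $\varphi$ is jointly concave. Hence at one end of the segment the entropy is no larger than before, and we move the corner there. Each move decreases the sum of the number of corners and the number of free corners. After finitely many moves, every corner of $P$ lies on $Q$. So it suffices to prove (6) in this case.

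**Step 3: summing over edges.** Let the $j$th edge of $P$ have rise $u_j$ and run $u_j+v_j$. The restriction $q_j$ of $q$ to that interval has type $(u_j,v_j)$. With $T=\sum_{i<j}v_iu_j$, we have
$$A=T+\sum_j\frac{u_jv_j}2,\qquad\mathrm{Area}(q)=T+\sum_j\mathrm{Area}(q_j),\qquad\mathrm{Ent}(p)=\sum_j\varphi(u_j,v_j).$$
By Lemma 2 and Lemma 1(a,b), the left side of (6) is at least
$$\theta T+\sum_j\Psi_\theta(u_j,v_j)\ \ge\ \Psi_\theta(2T/B,B)+\sum_j\Psi_\theta(u_jv_j/B,B).$$
The function $\Psi_\theta(\cdot,B)$ is concave and vanishes at $0$, so it is subadditive. This proves (6). ∎

*Proof of Proposition 1.* Put $b(y)=\lfloor Bt(y)/2\rfloor+1$ and $t_y=2b(y)/B>t(y)$. By Hall's theorem, it suffices to show that every family $\mathcal A$ of labelings spans at most $\sum_{y\in\mathcal A}b(y)$ edges.

Suppose that $\mathcal A$ is an inclusion-minimal counterexample. Every nonempty $\mathcal A'\subseteq\mathcal A$ then meets more than $\sum_{y\in\mathcal A'}b(y)$ edges of $\mathcal A$. By Hall's theorem again, we can assign to each $y\in\mathcal A$ exactly $b(y)$ incident edges of $\mathcal A$, with no edge assigned twice. Degrees are at most $B^2$, so $25/\delta<t_y\le2B$.

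Let $y$ be uniform on $\mathcal A$, and let $\sigma\in\mathcal O$ attain $\mathrm{inv}(y)$. We reveal a random set of labels, as in [16]. Let $S$ contain each index independently with probability $x$, and put $F(x)=I(\sigma;y_S\mid S)$. Then $F(0)=0$, $F\le\log M$, and
$$F'(x)=\frac1{1-x}\,\mathbb E_S\sum_{i\notin S}I(\sigma;y_i\mid y_S).$$
Choose $x\in(0,1-\delta)$ with $F'(x)\le\log M/(1-\delta)$, and let $\rho=1-x>\delta$.

Let $u',v'$ be the numbers of hidden positives and negatives, and put
$$\xi=\max\Big\{1,\frac{u'}{\rho B},\frac{v'}{\rho B}\Big\}.$$
These quantities are determined by $G=(S,y_S)$. Let $O$ count the edges assigned to $y$ that exchange two hidden indices.

Given $G$, the labeling $y$ is uniform on a subfamily of $\mathcal A$. Under any fixed ranking, each edge of this subfamily corresponds to an inversion at one of its endpoints. So the quantity $A$ of Lemma 3, for the hidden labels, is at least $\mathbb E[O\mid G]$.

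Apply Lemma 3 conditionally on $G$, with parameters $\theta/\rho$ and $\rho\xi B$. Take expectations and divide by $\rho$. Each inversion of $\sigma$ is hidden with probability $\rho^2$, so Lemma 1(a) and Jensen's inequality give
$$\frac{\log M}{1-\delta}+\theta\,\mathbb E\,\mathrm{inv}(y)\ \ge\ \mathbb E\,\Psi_\theta(\hat t,B),\qquad \hat t=\frac{2O}{\rho^2\xi B}.\tag{7}$$

Now fix $y$. Then $\mathbb EO=\rho^2b(y)$. Each exchanged pair shares an index with at most $2B$ others, and $\rho B>12$. Hence
$$\mathrm{Var}\,O\le b(y)(\rho^2+2B\rho^3)\le2.1\,b(y)B\rho^3.$$
Also $\mathbb E(\xi-1)\le2/\sqrt{\rho B}$. Therefore
$$\mathbb E\Big(1-\frac{\hat t}{t_y}\Big)_+\le\sqrt{\frac{4.2}{\rho t_y}}+\sqrt{\frac8{\rho t_y}}\le\frac5{\sqrt{\delta t_y}}.$$
By concavity, $\Psi_\theta(\hat t,B)\ge\min\{1,\hat t/t_y\}\Psi_\theta(t_y,B)$. So the right side of (7) is at least $\mathbb E\chi(t_y)>\mathbb E\chi(t(y))$. This contradicts (2). ∎

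### B. Proof of Theorem 1

We use Haussler's packing bound [17]: a family of subsets of a finite set with VC dimension at most $k$ has an $\varepsilon$-cover, in normalized Hamming distance, consisting of at most $e(k+1)(2e/\varepsilon)^k$ of its members.

**Lemma 4.** *If $|V|\ge k$, there is a set $\mathcal O(V)$ of rankings with $\log|\mathcal O(V)|\le K+Ck\log(e|V|/k)$ such that the ranking of every $k$-sparse $w$ differs from one of them on at most $k^2$ pairs.*

*Proof.* Write each pair as $(i,j)$, where $i$ has the larger tag. Then $w$ ranks $i$ above $j$ exactly when $w^\top(x_i-x_j)\ge0$. For a fixed support of size $k$, these sets of pairs have VC dimension at most $k$. Apply the packing bound with $\varepsilon=k^2/|V|^2$, and take the union over the $\binom dk\le e^K$ supports. ∎

The next lemma adapts the argument of [13] to pivots drawn from the negative class.

**Lemma 5.** *For any fixed tournament $\succ$ on tagged points, the tree with $L$ independent negative pivots satisfies $\mathbb ER(\hat f)\le\mathbb P(X'\succ X)+3/L$.*

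*Proof.* Let $Z_j$ be the $j$th pivot, and let $\mathcal C_j$ be the set of points that reach the same leaf as $X$ after $j$ insertions. Step $j$ can separate $X$ from $X'$ only if $X',Z_j\in\mathcal C_{j-1}$. On this event,
$$\begin{aligned}&\mathbb I[\text{step }j\text{ puts }X'\text{ above }X]-\mathbb I[\text{step }j\text{ separates them and }X'\succ X]\\&\qquad=\mathbb I[X'\succ Z_j\succ X\succ X']-\mathbb I[Z_j\succ X'\succ X\succ Z_j].\end{aligned}$$
Exchanging $X'$ and $Z_j$ preserves the event and changes the sign of this expression, so its contribution has mean zero. Summing over $j$, the probability of a strict misranking is at most $\mathbb P(X'\succ X)$.

It remains to bound the probability of a tie, which is $\mathbb E\mu_L$ with $\mu_j=P_-(\mathcal C_j)$. If $Z_j$ lands in $\mathcal C_{j-1}$, it splits the mass of that set into fractions $\eta$ and $1-\eta$. The mass of the leaf of $X$ then drops by at least $\mu_{j-1}\eta(1-\eta)$.

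Every tournament on three points has a directed path of length two, so the conditional mean of $\eta(1-\eta)$ is at least $1/6$. Thus $\mathbb E\mu_j\le\mathbb E\mu_{j-1}-(\mathbb E\mu_{j-1})^2/6$, which gives $\mathbb E\mu_L\le6/L$. ∎

*Proof of Theorem 1.* Let $V$ be the reference set together with $X$ and $X'$, and let $y$ be its true labeling. Given $(V,y)$, the pair $(X,X')$ is uniform among the $m(B-L)$ positive–negative pairs. Out-degrees are at most $B^2$, so Proposition 1 gives
$$\mathbb P(X'\succ X)\le\frac{(B/2)\,\mathbb E\min\{t(y),2B\}+1}{m(B-L)}.\tag{8}$$

Let $w$ be $k$-sparse with $R(w)\le\nu$, and let $W$ be its number of inversions on $(V,y)$. Then $\mathbb EW\le sB/2$. Disjoint pairs are independent, so $\mathrm{Var}\,W\le2B\,\mathbb EW\le sB^2$. Hence
$$\mathbb E(W-sB/2)_+\le B\min\{s,\sqrt s\}.$$

By Lemma 4, $\mathrm{inv}(y)\le W+k^2$, and $\theta k^2\le k$. For a suitable $C_0$, equations (2) and (3) therefore give
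$$\chi(t(y))\le\chi(t)+\theta(W-sB/2).$$
On $[t,2B]$ we have $\chi'\ge c\min\{1,\lambda\}$, by Lemma 1(d) and $t\ge100/\delta$. It follows that
$$\mathbb E\min\{t(y),2B\}\le t+C\max\{1,\lambda\}\min\{s,\sqrt s\}.$$
Finally, $B/(B-L)\le1+C/\sqrt t$ and $m/L\le\sqrt t$. Combining (8) with Lemma 5 proves (4). ∎

### C. Proof of Theorem 2

For $t\in(s,m]$, let $\lambda_t/N$ be the maximizing $\theta$ in (5). If $\nu>0$, then $0<\lambda_t<\infty$, because the objective is initially increasing and tends to $-\infty$. Let $p$ be the corresponding profile of type $(t,N)$ from Lemma 2. If $\nu=0$, put $\lambda_t=\infty$, $\lambda_ts=0$ and $p=\mathbb I_{[0,t]}$. In both cases,
$$\mathrm{Area}(p)=sN/2,\qquad J(t)=\psi_{\lambda_t,N}(t)-\lambda_ts/2=\varphi(t,N)-\mathrm{Ent}(p).$$

Define two probability densities on $[0,1]$ by
$$\alpha(x)=\frac{t+N}t\,p\big((t+N)x\big),\qquad\beta(x)=\frac{t+N}N\Big(1-p\big((t+N)x\big)\Big).$$
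Writing $\mathrm{KL}(\alpha)=\int\alpha\log\alpha$, we obtain
$$t\,\mathrm{KL}(\alpha)+N\,\mathrm{KL}(\beta)=J(t),\qquad\iint_{x'<x}\beta(x')\alpha(x)\,dx'dx=\frac s{2t}.\tag{9}$$
Put $\Delta_t=(t-s)/t$ and $\Gamma=3\min\{N,m/\nu\}/k\ge3$. By Assumption 1, $\log\Gamma=o(\ell)$.

**Lemma 6.**

*(a) $\lambda_ts\le2t$, and hence $\lambda_t\le1/\nu$.*

*(b) $J(t)\le\Delta_t\,\psi_{\lambda_t,N}(t)\le\lambda_t(t-s)/2$.*

*(c) $\Delta_t\ge c\min\{1,\lambda_t\}$. If $s/t\to0$, then $\lambda_t\to\infty$.*

*(d) If $t\ge k$, then $\alpha,\beta\le\Gamma$, and $\zeta(x,x')=\alpha(x)\beta(x')-1$ satisfies $\|\zeta\|_1\le C\Delta_t$ and $\|\zeta\|_\infty\le C\Delta_t\Gamma^2$.*

*(e) If $J(t)\ge K/2$ along the sequence, then $t/k\to\infty$.*

*Proof.* Parts (a)–(c) are immediate for $\nu=0$, so let $\nu>0$ there. At the maximizer, $\lambda_ts/2=\theta\partial_\theta\Psi_\theta(t,N)$. So (a) follows from Lemma 1(c). Part (b) follows from $\psi_{\lambda_t,N}(t)\le\lambda_tt/2$.

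For (c), concavity in $\theta$ and Lemma 1(f) give $\lambda_ts/2\le\psi_{\lambda_t,N}(t)\le t\,g(\lambda_t)$. The function $2g(x)/x$ is decreasing and equals $1-x/12+O(x^3)$ near $0$, which proves the first claim. Next, $\log\alpha$ and $\log\beta$ are $2\lambda_t$-Lipschitz. If $\lambda_t$ is bounded, both densities are bounded below, and so is $s/t$ by (9).

For (d), we have $\beta\le1+t/N\le2$ and $\alpha\le2N/k$. If $\nu>0$, the Lipschitz property also gives $\alpha\le1+2\lambda_t\le3/\nu$. So $\alpha,\beta\le\Gamma$. If $\lambda_t\le1$, the Lipschitz property gives $|\zeta|\le C\lambda_t\le C\Delta_t$. Otherwise $\Delta_t\ge c$, and we use $\|\zeta\|_1\le2$ and $\|\zeta\|_\infty\le\Gamma^2$.

For (e), equation (9) and the bounds just proved give $J(t)\le t\log(e\Gamma)=o(t\ell)$ for $t\ge k$. Since $J$ is nondecreasing and $K=k\ell$, the claim follows. ∎

We now describe the hard instances. Fix $k$ disjoint blocks of $D=\lfloor d/k\rfloor$ coordinates. Let $\mathsf Q$ be the law obtained by choosing a uniform block, filling it with independent uniform $[0,1]$ entries, and setting all other entries to zero.

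Choose a hidden coordinate $j_b$ in each block $b$, independently and uniformly. Let $\mathsf Q_{j,\alpha}$ be defined like $\mathsf Q$, except that the hidden coordinate of the chosen block has density $\alpha$. With $\delta_0$ the point mass at the origin, set
$$P_+=\Big(1-\frac tm\Big)\delta_0+\frac tm\,\mathsf Q_{j,\alpha},\qquad P_-=\mathsf Q_{j,\beta}.\tag{10}$$

**Lemma 7.** *Fix $\delta\in(0,1)$. Let $\alpha,\beta$ be any densities that satisfy the conclusions of Lemma 6(d) and $t\,\mathrm{KL}(\alpha)+N\,\mathrm{KL}(\beta)\le(1-\delta)K$. Let $\overline{\mathsf Q}$ be the posterior mean of $\mathsf Q_{j,\alpha}\otimes\mathsf Q_{j,\beta}$ given the sample. Then*
$$\mathbb E\,\mathrm{TV}\big(\overline{\mathsf Q},\ \mathsf Q\otimes\mathsf Q\big)=o(\Delta_t).$$

*Proof.* The posterior is a product over blocks. Fix a block $b$. For a coordinate $i$ in it, let $\Lambda_i$ be the product of $\alpha(x_i)$ over the positives falling in the block and of $\beta(x_i)$ over the negatives falling in it. The posterior of $j_b$ is $\pi_i=\Lambda_i/\sum_{i'}\Lambda_{i'}$.

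The variable $\log\Lambda_{j_b}$ is a sum of independent terms, with total mean at most $(1-\delta)\ell$. On $[0,\Gamma]$ we have
$$x\log^2x\le C\log\Gamma\cdot(x\log x-x+1),$$
so its variance is at most $C\ell\log\Gamma=o(\ell^2)$. Since $\log D\ge\ell-2$, Chebyshev's inequality gives $\Lambda_{j_b}\le D^{1-\delta/2}$ with probability $1-o(1)$.

Call $i$ *heavy* if $\pi_i>D^{-\delta/4}$. At most $D^{\delta/4}$ coordinates are heavy. Let $\mathbb E_0$ denote expectation when the hidden coordinate is also uniform. The expected posterior mass of the heavy coordinates equals
$$\mathbb P(j_b\text{ is heavy})\le o(1)+\frac1D\sum_i\mathbb E_0\Big[\Lambda_i\,\mathbb I\big[i\text{ heavy},\ \Lambda_i\le D^{1-\delta/2}\big]\Big]\le o(1)+D^{-\delta/4}.$$

Suppose that both test points fall in block $b$. Their posterior density relative to the uniform one is $1+\sum_i\pi_i\zeta(x_i,x_i')$. The heavy terms have expected $L^1$ norm $o(1)\|\zeta\|_1=o(\Delta_t)$. The other terms are independent and centered, so their sum has $L^2$ norm at most $D^{-\delta/8}\|\zeta\|_\infty=o(\Delta_t)$.

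If the test points fall in different blocks, the density is a product of two factors. The same argument applies to each factor, because $\alpha-1$ and $\beta-1$ are marginals of $\zeta$ and obey the same bounds. ∎

*Proof of Theorem 2.* Fix a sufficiently small $\delta>0$.

**Lower bound.** Let $t$ be the largest point of $[s,m]$ with $J(t)\le(1-\delta)K$. Then $t>s$. Either $t=m$ or $J(t)=(1-\delta)K$, so eventually $t\ge k$ by Lemma 6(e).

Under (10), the $k$-sparse scorer $x\mapsto-\sum_bx_{j_b}$ has risk $(t/m)\cdot s/(2t)=\nu$, by (9). So these instances belong to $\mathcal P$. Every scorer has risk $1/2$ under $\mathsf Q\otimes\mathsf Q$. Lemma 7 therefore gives
$$2m\mathcal R\ge t\,(1-o(\Delta_t))=t-o(t-s).\tag{11}$$

If $t=m$, then $\tau=t$. Otherwise, put $\psi=\psi_{\lambda_t,N}$. By (5) and Lemma 6(b),
$$\psi(\tau)\le K+\lambda_ts/2=\psi(t)+\delta K\le(1+2\delta\Delta_t)\,\psi(t).$$
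Lemma 1(d) gives $\psi(\tau)/\psi(t)\ge(\tau/t)^c$, so $\tau-t\le C\delta(t-s)$. With (11), we obtain
$$2m\mathcal R-s\ge(1-C\delta-o(1))(\tau-s).$$

**Upper bound.** If $\tau=m$, a constant scorer suffices. So assume $J(\tau)=K$, and write
$$\lambda^*=\lambda_\tau,\qquad\Delta=\Delta_\tau,\qquad\psi^*=\psi_{\lambda^*,N}(\tau)=K+\lambda^*s/2.$$
By Lemma 6(e), $\tau\to\infty$. We also have
$$\sqrt\tau=o(\tau-s).\tag{12}$$
For $\lambda^*\ge1$ this follows from Lemma 6(c). For $\lambda^*<1$, Lemma 6(b,c) gives $K\le C(\tau-s)^2/\tau$, and $K\to\infty$.

Passing to subsequences, we may assume that $s\to\infty$ or that $s$ is bounded. Put $\lambda_1=\lambda^*$ in the first case and $\lambda_1=\delta\lambda^*$ in the second. Choose
$$B=\min\{N,\lceil\ell m/\nu\rceil\},\qquad\lambda=\min\{\lambda_1,B/k\}.$$
Then $B\ge m$ and $\log(eB/k)=o(\ell)$. We claim that
$$\psi_{\lambda,B}(\tau)\ge(1-o(\Delta))\,\psi^*.\tag{13}$$
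There are three losses to bound.

1. Replacing $\lambda^*$ by $\lambda_1$ matters only when $s$ is bounded and $\nu>0$. Then $\Delta\to1$ and $\lambda^*\to\infty$, so the loss is $o(\Delta\psi^*)$ by Lemma 1(e).
2. Replacing $N$ by $B$ matters only when $B\ge\ell m/\nu$. By Lemmas 1(f) and 6(a), the loss is at most $(\tau/\ell)\min\{1,\lambda^*\}^2$. This is $o(\Delta\psi^*)$ by Lemmas 1(d) and 6(c).
3. Capping $\lambda_1$ at $B/k$ loses at most $2k$, by Lemma 1(c). This is $o(K)$, and $K\le\Delta\psi^*$ by Lemma 6(b).

This proves (13).

The right side of (3) is eventually at most $\psi^*+3\delta K\le(1+3\delta\Delta)\psi^*$. Take $t=\tau(1+C_1\delta\Delta)$, where $C_1$ is a large absolute constant and $C_1\delta\le1$. If $t>m$, a constant scorer gives $2m\mathcal R\le t$. Otherwise, by Lemma 1(d), (12) and (13), the left side of (3) is at least
$$(1-o(\Delta))(1+C_1\delta\Delta)^c\,\psi^*.$$
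So (3) eventually holds, and Theorem 1 applies.

It remains to bound the last term of (4), for which we use $\lambda^*s\le2\tau$.

- If $s$ is bounded, the term is at most $C(s+\delta\tau)$, which is eventually at most $C\delta(\tau-s)$.
- If $s\to\infty$ and $\lambda^*<1$, it is at most $C\sqrt\tau=o(\tau-s)$.
- If $s\to\infty$ and $\lambda^*\ge1$, it is at most $C\tau/\sqrt s=o(\tau-s)$.

In all cases,
$$2m\mathcal R-s\le(1+C\delta+o(1))(\tau-s).$$
Since $\delta$ is arbitrarily small, the two bounds prove the theorem. ∎

### D. Proofs of Corollary 1 and Proposition 2

*Proof of Corollary 1.* (i) For $\nu=0$ we have $J(t)=\varphi(t,N)$ and $\varphi(m,N)=nh(r)$. By concavity and Lemma 1(d), $\tau/m\to1$ if and only if $\varphi(\tau,N)/\varphi(m,N)\to1$. If $K=o(N)$, the root of $\varphi(t,N)=K$ satisfies $t\log(N/t)\sim K$, and hence $t\sim K/\log(N/K)$.

(ii) From $g'(x)=\frac12-\frac x{12}+O(x^3)$ we get, for $t\le N$ and small $\lambda$,
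$$\psi_{\lambda,N}(t)-\frac{\lambda s}2=\frac{\lambda(t-s)}2-\frac{\lambda^2t(1+t/N)}{24}+O(\lambda^4t).$$
If $\Delta_t\to0$, then $\lambda_t=O(\Delta_t)$ by Lemma 6(c). Maximizing the quadratic gives
$$J(t)\sim\frac{3(t-s)^2}{2t(1+t/N)}.$$
Since $K=o(s)$, $s/m$ is bounded away from $1$, and $J$ is nondecreasing, we obtain $\tau-s\sim\sqrt{2Ks(1+s/N)/3}$. Dividing by $2m$ finishes the proof. ∎

*Proof of Proposition 2.* In (10), take $\beta\equiv1$, and let $\alpha$ equal $1+\Delta_t$ on $[0,1/2]$ and $1-\Delta_t$ on $(1/2,1]$. These densities satisfy the conclusions of Lemma 6(d). Now change the data in three ways:

- Replace each entry $x$ of the chosen block of a positive example by $1/2-x$.
- Move the point mass of $P_+$ to the all-ones vector.
- Place every negative example at the origin.

The posterior of $j$ is unchanged. The scorer $x\mapsto\sum_bx_{j_b}$ has risk $(t/m)(1-\Delta_t)/2=\nu$.

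The transformed law $\mathsf Q$ is symmetric about the origin. So every linear scorer has risk $1/2$ when positives are drawn from it. By Lemma 7,
$$2m\mathcal R_{\rm lin}\ge t-o(t-s)\qquad\text{whenever } s<t\le m\text{ and }t\,\mathrm{KL}(\alpha)\le(1-\delta)K.$$
For $\nu=0$ we have $\mathrm{KL}(\alpha)=\log2$, and we take $t=\min\{m,(1-\delta)K/\log2\}$. In regime (ii) we take $t-s=(1-\delta)\sqrt{2sK}$ and use $\mathrm{KL}(\alpha)\sim\Delta_t^2/2$. Letting $\delta\to0$ gives both bounds. ∎
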